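\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{fullpage}
\newtheorem{pro}{Proposition}
\newtheorem{thm}{Theorem}
\def\remark#1{\medskip\noindent{\bf Remark #1\ }}
\def\step#1{\medskip\noindent{\bf #1\ }}
\newcommand{\bm}{\boldsymbol}
\newcommand{\Lp}[2]{\|#1\|_{L^{#2}}}
\newcommand{\ang}[1]{\langle #1\rangle}
\def\var{\mathrm{var}}
\def\tr{\mathrm{tr}}
\def\diag{\mathrm{diag}}
\def\D{{\bf D}}
\def\R{{\bf R}}
\def\I{{\bf I}}
\def\X{{\bf X}}
\def\z{{\bf z}}
\def\G{{\bm\Gamma}}
\def\bb{{\bm\beta}}
\def\bms{{\bm\Sigma}}
\def\cd{\mathop{\rightarrow}\limits^{d}}

\title{\bf A Short Proof of Asymptotic Normality for the Scalar-Invariant Test of High-Dimensional Regression Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Feng (2015) made the regression test of Zhong and Chen (2011) scalar-invariant by standardizing each covariate, and obtained a normal limit for the resulting statistic under the null hypothesis and local alternatives. We give a short, self-contained proof of this theorem. One second-moment inequality, proved by splitting the sample into blocks, controls the effects of the estimated means, the estimated variances and the local signal. Lindeberg's replacement method then gives the limit. The conditions on the covariates, the dimension and the alternatives are those of the original theorem. The errors need only satisfy a Lindeberg condition, whereas the original proof tacitly uses their fourth moments.

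\vspace{0.2cm}\noindent{\bf Keywords}: Asymptotic normality; Decoupling; High-dimensional regression; Lindeberg's method; Scale invariance; $U$-statistics.
\end{abstract}

\section{Introduction}
When a linear model has more covariates than observations, the $F$-test cannot be used to test all the coefficients at once. Zhong and Chen (2011) replaced it by a $U$-statistic of order four that requires no matrix inversion. Other tests for this problem were developed by Cui, Guo and Zhong (2018) and Zhao et al. (2024), with limit theory based on the martingale central limit theorem. The statistic of Zhong and Chen depends on the units in which the covariates are measured. Feng (2015) removed this dependence by dividing the contribution of each covariate by its sample variance. His main theorem states that the new statistic is still asymptotically normal.

The difficulty is that each sample variance is computed from the same observations as its numerator, and the resulting errors add up over all the covariates. For tests of means, Park and Ayyala (2013) and Shu and Zhu (2026) avoid this by leaving observations out of the variance estimates, but that changes the statistic. The only proof we know for Feng's statistic is the original one, which has two parts. For known variances, it computes the Hoeffding projections of the kernel and their variances, and then appeals to the martingale argument of Zhong and Chen (2011). For the effect of estimating the variances, it expands a second moment into sums over as many as ten sample indices, and uses mixed moments of the covariates of orders four and six.

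In this article we keep Feng's first-order expansion of the reciprocal variances and replace both calculations by one inequality, Proposition 1 below. Its proof takes a few lines. It rests on writing a $U$-statistic as an average over sample splits, a device due to Hoeffding (1963) and familiar from decoupling theory (de la Pe\~na and Gin\'e 1999). Small sample variances cause no trouble, because the Cauchy--Schwarz inequality bounds each numerator in terms of its own denominator. What remains is a quadratic form in independent vectors, which we compare with a Gaussian one by the method of Lindeberg (1922). Such comparisons are known; see Xu, Zhang and Wu (2014) and Wang and Xu (2022). We prove the case we need, so the only non-elementary results quoted are the Marcinkiewicz--Zygmund inequality and Lyapunov's central limit theorem.

Section 2 states the theorem and the inequality. Both are proved in the Appendix.

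\section{Test Statistics}
Let $(\X_i,Y_i)$, $i=1,\ldots,n$, be independent, with $n\ge4$ and
\begin{align}\label{model}
E(Y_i|\X_i)=\alpha+\X_i'\bb,\qquad \var(Y_i|\X_i)=\sigma^2,
\end{align}
where $\sigma^2>0$ is fixed. Put $\varepsilon_i=Y_i-\alpha-\X_i'\bb$. The $p$-dimensional covariates follow the factor model of Bai and Saranadasa (1996), $\X_i=\G\z_i+\bm\mu$. Here $\G$ is a $p\times m$ matrix, and the $\z_i$ are independent and identically distributed with
\begin{align}\label{factor}
\begin{array}{c}
E(\z_i)=0,\quad \var(\z_i)=\I_m,\quad E(z_{ij}^4)=3+\kappa,\quad E(z_{ij}^8)=m_8<\infty,\\[3pt]
E(z_{ij_1}^{\alpha_1}\cdots z_{ij_q}^{\alpha_q})=E(z_{ij_1}^{\alpha_1})\cdots E(z_{ij_q}^{\alpha_q})
\end{array}
\end{align}
for distinct $j_1,\ldots,j_q$ and $\alpha_1+\cdots+\alpha_q\le8$, where $\kappa$ and $m_8$ are constants. The matrix $\bms=\G\G'$ is positive definite, $\D$ is its diagonal part, and $\R=\D^{-1/2}\bms\D^{-1/2}$.

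To test $H_0:\bb=\bb_0$, let $\Delta_i=Y_i-\X_i'\bb_0$ and $\D_S=\diag(\hat\sigma_1^2,\ldots,\hat\sigma_p^2)$, where $\hat\sigma_k^2$ is the unbiased sample variance of the $k$th covariate. The statistic of Feng (2015) is
\begin{align}\label{stat}
T_n=\frac1{4P_n^4}\sum^*(\X_{i_1}-\X_{i_2})'\D_S^{-1}(\X_{i_3}-\X_{i_4})(\Delta_{i_1}-\Delta_{i_2})(\Delta_{i_3}-\Delta_{i_4}),
\end{align}
where $\sum^*$ runs over distinct indices and $P_n^s=n!/(n-s)!$. A covariate with $\hat\sigma_k^2=0$ has a zero numerator, and we take its contribution to be zero. The conditions are
\begin{itemize}
\item[(C0)] $\max_{i\le n}E\{\varepsilon_i^2I(|\varepsilon_i|>\eta\sqrt n)\}\to0$ for every $\eta>0$;
\item[(C1)] $p=p(n)\to\infty$;
\item[(C2)] $\tr(\R^4)=o(\tr^2(\R^2))$;
\item[(C3)] $p^2=o(n^2\tr(\R^2))$,
\end{itemize}
and the local alternatives are defined by
\begin{align}\label{alter}
\begin{split}
(\bb-\bb_0)'\bms(\bb-\bb_0)&=o(1),\\
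(\bb-\bb_0)'\bms\D^{-1}\bms\D^{-1}\bms(\bb-\bb_0)&=o(n^{-1}\tr(\R^2)).
\end{split}
\end{align}

\remark 1 Conditions (C1)--(C3) and (\ref{alter}) are those of Feng (2015). Condition (C0) makes explicit a requirement left unstated there: the original proof treats the observations as identically distributed, and its bound on the second-order remainder involves fourth moments of the errors. Condition (C0) holds automatically if the errors have a common distribution that does not change with $n$, with no moment beyond the variance. It also holds if their fourth moments are bounded. It cannot simply be dropped. Take $\bb=\bb_0$, $p=n$ and $\X_i\sim N(0,\I_p)$, and let $\varepsilon_i$, independently of $\X_i$, equal $\pm\sigma n$ with probability $1/(2n^2)$ each and zero otherwise. Then all the other conditions hold, but $P(T_n=0)\ge1-1/n$.

\medskip
The following is Theorem 1 of Feng (2015).

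\begin{thm}
Suppose that (\ref{model}), (\ref{factor}) and (C0)--(C3) hold. Under $H_0$, and more generally under (\ref{alter}),
\begin{align*}
\frac{n}{\sigma^2\sqrt{2\tr(\R^2)}}\left(T_n-\|\D^{-1/2}\bms(\bb-\bb_0)\|^2\right)\cd N(0,1).
\end{align*}
\end{thm}

To state the inequality behind the proof, consider sequences $f^1,\ldots,f^s$, each consisting of $n$ random vectors in $\mathbb R^p$. Write $f_{ik}$ for the $k$th coordinate of the $i$th vector of a sequence $f$, and define
\begin{align*}
[f^1,\ldots,f^s]_k=\frac1{P_n^s}\sum^* f^1_{i_1k}\cdots f^s_{i_sk},\qquad
\ang{f^1,\ldots,f^s}=\sum_{k=1}^p[f^1,\ldots,f^s]_k .
\end{align*}
Both brackets are symmetric and multilinear. When $Ef_i$ does not depend on $i$, put
\begin{align*}
M(f)=\|Ef_1\|^2+\frac1n\max_{i\le n}\|\var(f_i)\|_F,
\end{align*}
where $\|\cdot\|_F$ is the Frobenius norm.

\begin{pro}
Let $r\in\{0,1,2\}$, and let $(f_i,g_i,h_i^1,\ldots,h_i^r)$, $i=1,\ldots,n$, be independent and square integrable, with means that do not depend on $i$. If $Eh^s_{ik}=0$ and $E(h^s_{ik})^2\le c$ for all $s,i,k$, then
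\begin{align*}
E\ang{f,g,h^1,\ldots,h^r}^2\le49\,(7c/n)^r\,M(f)M(g).
\end{align*}
\end{pro}

Thus each extra centered factor gains $n^{-1/2}$, whatever the dependence among its coordinates. Taking $p=1$ gives a bound for a single bracket $[\,\cdots]_k$.

\remark 2 Conditions (C1)--(C3) place no upper bound on $p$ in terms of $n$. For example, they hold whenever $\R$ consists of $n$ equal diagonal blocks of any size, with correlation $1/2$ inside each block. A union bound therefore cannot keep all the $\hat\sigma_k^2$ away from zero. Inequality (\ref{recip}) below makes such a bound unnecessary.

\section{Appendix}
\subsection{Proof of Theorem 1}
Throughout, $C$ denotes constants that do not depend on $n$, $i$ or $k$. Since $T_n$ is invariant under shifts of the data and rescaling of the covariates, and is quadratic in the $\Delta_i$, we may assume that $\alpha=0$, $\bm\mu=0$, $\D=\I_p$ and $\sigma=1$. Then $\G=(\gamma_{kj})$ has rows of unit length and $\G\G'=\R$. Put
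\begin{gather*}
\delta=\bb-\bb_0,\qquad b=\G'\delta,\qquad \theta=\R\delta,\qquad t=\|\R\|_F/n,\\
y_i=\Delta_i=\delta'\X_i+\varepsilon_i,\qquad V_i=y_i\X_i,\qquad u_{ik}=X_{ik}^2-1,
\end{gather*}
so that $EV_i=\theta$. Inside a bracket, $y_i$ stands for the vector $(y_i,\ldots,y_i)'$. A bar denotes an average over $i$. We have to show that $(T_n-\|\theta\|^2)/t\cd N(0,2)$, and we know that
\begin{align}\label{small}
\|b\|=o(1),\qquad \theta'\R\theta=o(nt^2),\qquad \|\theta\|^2=o(\sqrt n\,t),\qquad p/n^2=o(t).
\end{align}
The first two relations are (\ref{alter}), the third follows from $\|\theta\|^4=(\delta'\R\theta)^2\le\|b\|^2\,\theta'\R\theta$, and the last is (C3).

We use the Marcinkiewicz--Zygmund inequality (Chow and Teicher 1997, Section 10.3) in the form $\Lp{\sum_j\zeta_j}{s}^2\le C_s\sum_j\Lp{\zeta_j}{s}^2$, for independent centered $\zeta_j$ and $s\ge2$. By (\ref{factor}), a linear form in $\z_i$ has the same eighth moment as if the coordinates of $\z_i$ were independent. Hence
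\begin{align}\label{mom}
\Lp{a'\X_i}{8}^2\le Ca'\R a\quad(a\in\mathbb R^p),\qquad \Lp{\bar X_k}{8}+\Lp{\bar u_k}{4}\le Cn^{-1/2}.
\end{align}
For a scalar random variable $\zeta$, conditioning on $\X_i$ and the Cauchy--Schwarz inequality give $E(\zeta a'\X_i)^2\le C\Lp{E(\zeta^2|\X_i)}{2}\,a'\R a$. The Frobenius norm is monotone on positive semidefinite matrices, so
\begin{align}\label{cov}
\var(\zeta\X_i)\preceq C\Lp{E(\zeta^2|\X_i)}{2}\,\R,\qquad n^{-1}\|\var(\zeta\X_i)\|_F\le C\Lp{E(\zeta^2|\X_i)}{2}\,t.
\end{align}
In particular, since $E(y_i^2|\X_i)=1+(\delta'\X_i)^2$,
\begin{align}\label{MV}
\var(V_i)\preceq C\R,\qquad M(V)+M(\X)\le\|\theta\|^2+Ct=o(\sqrt n\,t).
\end{align}

\step{Step 1. Removing the denominators.} Multiplying out (\ref{stat}) gives $T_n=\sum_kU_k/\hat\sigma_k^2$, where
\begin{align*}
U_k=[V,V]_k+L_k,\qquad L_k=[\X,\X,y,y]_k-2[V,\X,y]_k.
\end{align*}
Let $\hat\sigma_y^2$ be the sample variance of the $y_i$. It has mean $1+\|b\|^2$, so it is $O_p(1)$. From the form of $U_k$ in (\ref{stat}) and the Cauchy--Schwarz inequality,
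\begin{align*}
|U_k|\le\frac{(P_n^2)^2}{P_n^4}\Big(\frac1{2P_n^2}\sum_{i\ne j}|X_{ik}-X_{jk}|\,|y_i-y_j|\Big)^2\le6\hat\sigma_k^2\hat\sigma_y^2 .
\end{align*}
Put $d_k=1-\hat\sigma_k^2$, so that $1/\hat\sigma_k^2=1+d_k+d_k^2/\hat\sigma_k^2$. Either $\hat\sigma_k^2\ge1/2$ or $4d_k^2>1$, and therefore
\begin{align}\label{recip}
\left|U_k/\hat\sigma_k^2-U_k(1+d_k)\right|\le2|U_k|d_k^2+24\hat\sigma_y^2d_k^4 .
\end{align}
This also holds when $\hat\sigma_k^2=0$, as the left side is then zero. Moreover $d_k=[\X,\X]_k-\bar u_k$, so
\begin{align}\label{lin}
U_k(1+d_k)=U_k-\bar u_k[V,V]_k+\big(U_k[\X,\X]_k-\bar u_kL_k\big).
\end{align}
Let $a_k=\theta_k^2+1/n$. Proposition 1, applied to the $k$th coordinate alone, gives
\begin{align*}
\Lp{U_k}{2}\le Ca_k,\qquad\Lp{L_k}{2}\le Ca_k/\sqrt n,\qquad\Lp{[\X,\X]_k}{2}\le C/n.
\end{align*}
Also $\Lp{d_k}{4}\le Cn^{-1/2}$, by (\ref{mom}) and $\hat\sigma_k^2=\frac n{n-1}(1+\bar u_k-\bar X_k^2)$. By the Cauchy--Schwarz inequality and (\ref{small}),
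\begin{align*}
\sum_{k=1}^pE\Big(|U_k|d_k^2+d_k^4+|U_k[\X,\X]_k|+|\bar u_kL_k|\Big)\le\frac Cn\sum_{k=1}^pa_k=C\Big(\frac{\|\theta\|^2}n+\frac p{n^2}\Big)=o(t).
\end{align*}
Summing (\ref{recip}) and (\ref{lin}) over $k$, we obtain
\begin{align}\label{step1}
T_n=\sum_{k=1}^p\big(U_k-\bar u_k[V,V]_k\big)+o_p(t).
\end{align}

\step{Step 2. Reduction to $\ang{V,V}$.} Put $W_{ik}=u_{ik}V_{ik}$. In the product $\bar u_k[V,V]_k$, the sample index of $u$ either differs from both indices of $V$ or equals one of them. So the sum in (\ref{step1}) is exactly
\begin{align}\label{five}
\ang{V,V}+\ang{\X,\X,y,y}-2\ang{V,\X,y}-\frac{n-2}n\ang{V,V,u}-\frac2n\ang{W,V}.
\end{align}
The coordinates of $y$ and $u$ are centered with bounded variances. By Proposition 1 and (\ref{MV}), each of the three middle terms has $L^2$ norm at most $Cn^{-1/2}\{M(V)+M(\X)\}=o(t)$.

For the last term we need the mean of $W$. Since $E(\varepsilon_i|\X_i)=0$, (\ref{factor}) gives
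\begin{align*}
EW_{ik}=E\{(X_{ik}^3-X_{ik})\,b'\z_i\}=2\theta_k+\kappa\sum_j\gamma_{kj}^3b_j .
\end{align*}
As $\sum_j\gamma_{kj}^4\le1$ and $(\G'\G)_{jj}\le\|\G'\G\|_F=nt$, the Cauchy--Schwarz inequality yields
\begin{align*}
\sum_k\Big(\sum_j\gamma_{kj}^3b_j\Big)^2\le\sum_k\sum_j\gamma_{kj}^2b_j^2\le nt\|b\|^2.
\end{align*}
Further, $EW_{ik}^2=E[(X_{ik}^3-X_{ik})^2\{1+(\delta'\X_i)^2\}]\le C$ by (\ref{mom}) and H\"older's inequality, so $\|\var(W_i)\|_F\le\tr\{\var(W_i)\}\le Cp$. Thus
\begin{align*}
M(W)\le C\big(\|\theta\|^2+nt\|b\|^2+p/n\big)=o(nt).
\end{align*}
Since $M(V)=o(nt)$ as well, Proposition 1 shows that the last term of (\ref{five}) is $o_p(t)$. Hence $T_n=\ang{V,V}+o_p(t)$.

\step{Step 3. Removing the signal and the large errors.} By (C0) there is a sequence $K=K_n\ge1$ with $K=o(\sqrt n)$ such that $\tilde\varepsilon_i=\varepsilon_iI(|\varepsilon_i|>K)$ satisfies $\max_iE\tilde\varepsilon_i^2\to0$. Let $\nu_i=E(\tilde\varepsilon_i|\X_i)$ and $\ell_i=E(\tilde\varepsilon_i^2|\X_i)$, so that $\nu_i^2\le\ell_i\le1$. Take independent symmetric signs $\rho_i$, independent of the data, and set
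\begin{align*}
e_i=\varepsilon_i-\tilde\varepsilon_i+\nu_i+\rho_i(\ell_i+\nu_i^2)^{1/2},\qquad \xi_i=e_i\X_i,\qquad v_i=V_i-\theta.
\end{align*}
Given $\X_i$, the variable $\varepsilon_i-\tilde\varepsilon_i$ has mean $-\nu_i$ and variance $1-\ell_i-\nu_i^2$. It follows that
\begin{align*}
|e_i|\le4K,\quad E(e_i|\X_i)=0,\quad E(e_i^2|\X_i)=1,\quad E\{(y_i-e_i)^2|\X_i\}=(\delta'\X_i)^2+2\ell_i .
\end{align*}
The last expression has $L^2$ norm at most $C\|b\|^2+2(E\tilde\varepsilon_i^2)^{1/2}$, which tends to zero uniformly in $i$. So (\ref{cov}) gives $M(v-\xi)=o(t)$ and $M(v+\xi)=O(t)$. Now
\begin{align*}
\ang{V,V}=\|\theta\|^2+\ang{\xi,\xi}+2\theta'\bar v+\ang{v-\xi,v+\xi}.
\end{align*}
Here $E(\theta'\bar v)^2\le C\theta'\R\theta/n=o(t^2)$, and the last term is $o_p(t)$ by Proposition 1. Therefore
\begin{align}\label{step3}
T_n-\|\theta\|^2=\ang{\xi,\xi}+o_p(t).
\end{align}

\step{Step 4. The normal limit.} The $\xi_i$ are independent with mean zero and covariance $\R$. Replace them one at a time by independent $N(0,\R)$ vectors $G_i$, independent of everything else. At the $i$th replacement, the bracket is $2x'S_i/P_n^2$ plus a term not involving $x$, where $x$ is $\xi_i$ or $G_i$ and $S_i=\sum_{j<i}G_j+\sum_{j>i}\xi_j$. Let $\varphi$ be a bounded function with three bounded derivatives. The first two moments of $\xi_i$ and $G_i$ agree, so Taylor's formula gives
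\begin{align}\label{swap}
\big|E\varphi(\ang{\xi,\xi}/t)-E\varphi(\ang{G,G}/t)\big|\le\frac{C\|\varphi'''\|_\infty}{(n^2t)^3}\sum_{i=1}^n\big(E|\xi_i'S_i|^3+E|G_i'S_i|^3\big).
\end{align}
For fixed $a$, (\ref{mom}) and $E(e_j^4|\X_j)\le16K^2$ give
\begin{align*}
E(a'S_i)^4\le(3n^2+CnK^2)(a'\R a)^2\le Cn^2(a'\R a)^2.
\end{align*}
Let $\lambda_k$ be the eigenvalues of $\R$, with orthonormal eigenvectors $w_k$. By (\ref{mom}), $\Lp{\X_i'\R\X_i}{2}\le\sum_k\lambda_k\Lp{w_k'\X_i}{4}^2\le C(nt)^2$. Conditioning on $\xi_i$ and using $E(|e_i|^3|\X_i)\le4K$, we get
\begin{align*}
E|\xi_i'S_i|^3\le Cn^{3/2}E\{|e_i|^3(\X_i'\R\X_i)^{3/2}\}\le CKn^{3/2}(nt)^3 .
\end{align*}
The same bound holds for $E|G_i'S_i|^3$, on replacing $(e_i,\X_i)$ by $(1,G_i)$. So the right side of (\ref{swap}) is $O(K/\sqrt n)=o(1)$.

Finally, write $G_i=\sum_k\lambda_k^{1/2}Z_{ik}w_k$ with independent standard normal $Z_{ik}$. Then
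\begin{align*}
\frac{\ang{G,G}}t=\sum_{k=1}^p\frac{\lambda_k}{\|\R\|_F}\,Q_k,\qquad Q_k=\frac1{n-1}\sum_{i\ne j}Z_{ik}Z_{jk}=\frac n{n-1}\Big(n\bar Z_k^2-\frac1n\sum_iZ_{ik}^2\Big).
\end{align*}
The $Q_k$ are independent, with mean zero, variance $2n/(n-1)$ and bounded fourth moments. The fourth moments of the $p$ summands therefore add up to at most $C\tr(\R^4)/\tr^2(\R^2)$, which tends to zero by (C2). Lyapunov's theorem gives $\ang{G,G}/t\cd N(0,2)$. Together with (\ref{swap}) and (\ref{step3}), this proves the theorem. \hfill$\Box$

\subsection{Proof of Proposition 1}
Let $q=\lfloor n/4\rfloor\ge n/7$. Choose $r+2$ disjoint subsets of $\{1,\ldots,n\}$ of size $q$, one for each sequence, and let $\hat f,\hat g,\hat h^1,\ldots,\hat h^r$ be the averages of the sequences over their own subsets. The average of
\begin{align*}
B=\sum_{k=1}^p\hat f_k\hat g_k\hat h_k^1\cdots\hat h_k^r
\end{align*}
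over all such choices is $\ang{f,g,h^1,\ldots,h^r}$, because by symmetry every tuple of distinct indices receives the same weight. By Jensen's inequality it is enough to bound $EB^2$ for each choice. The block averages are independent, and $|E(\hat h_k^s\hat h_l^s)|\le c/q$. Hence
\begin{align*}
EB^2=\sum_{k,l}E(\hat f_k\hat f_l)\,E(\hat g_k\hat g_l)\prod_{s=1}^rE(\hat h^s_k\hat h^s_l)\le(c/q)^r\,\|E(\hat f\hat f')\|_F\,\|E(\hat g\hat g')\|_F .
\end{align*}
Since $E(\hat f\hat f')=(Ef_1)(Ef_1)'+q^{-2}\sum_i\var(f_i)$, with the sum taken over the subset assigned to $f$, its Frobenius norm is at most $7M(f)$. The same holds for $g$, and the proposition follows. \hfill$\Box$

\section*{\small References}
{\footnotesize
\begin{description}
\item Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. {\it Statistica Sinica}, {\bf 6}, 311--329.

\item Chow, Y. S. and Teicher, H. (1997). {\it Probability Theory: Independence, Interchangeability, Martingales}, 3rd edition. New York: Springer.

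\item Cui, H., Guo, W. and Zhong, W. (2018). Test for high-dimensional regression coefficients using refitted cross-validation variance estimation. {\it The Annals of Statistics}, {\bf 46}, 958--988.

\item de la Pe\~na, V. H. and Gin\'e, E. (1999). {\it Decoupling: From Dependence to Independence}. New York: Springer.

\item Feng, L. (2015). Scalar-invariant test for high-dimensional regression coefficients. arXiv:1502.04528.

\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it Journal of the American Statistical Association}, {\bf 58}, 13--30.

\item Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. {\it Mathematische Zeitschrift}, {\bf 15}, 211--225.

\item Park, J. and Ayyala, D. N. (2013). A test for the mean vector in large dimension and small samples. {\it Journal of Statistical Planning and Inference}, {\bf 143}, 929--943.

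\item Shu, H. and Zhu, T. (2026). Joint multiplier bootstrap with leave-out standardization for growing-order U-statistics and maxima. arXiv:2612.46431.

\item Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances. {\it Biometrika}, {\bf 109}, 1117--1132.

\item Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

\item Zhao, A., Li, C., Li, R. and Zhang, Z. (2024). Testing high-dimensional regression coefficients in linear models. {\it The Annals of Statistics}, {\bf 52}, 2034--2058.

\item Zhong, P. S. and Chen, S. X. (2011). Tests for high-dimensional regression coefficients with factorial designs. {\it Journal of the American Statistical Association}, {\bf 106}, 260--274.
\end{description}}
\end{document}
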